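\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\mult}{mult}

\title{Capacity of Index Coding with Symmetric Neighboring Interference When $U+1$ Divides $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In index coding with symmetric neighboring interference, $K$ messages are arranged on a circle. Each receiver wants one of them and knows all the others except the $U$ preceding and the $D$ following ones, where $U+D<K$. Vaddi and Rajan showed that the capacity is $1/(D+1)$ when $U+1=\gcd(K,D+1)$. We determine the capacity, over all linear and nonlinear codes, for every $D$ whenever $U+1$ divides $K$. If $K=n(U+1)$, the broadcast rate is $(U+1)\alpha$, where $\alpha$ is the least element of an explicit set $\Sigma_n$ with $\alpha\ge (D+1)/(U+1)$. For $n\ge4$ this formula has two infinite staircases. The main tool is a new converse, proved by a reflection operation on matroids. When $U+1$ does not divide $K$, we obtain the capacity under an explicit quadratic condition, and to within a factor $7/6$ in general.
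\end{abstract}

\section{Introduction and Background}
\label{sec1}

In a single unicast index coding problem (SUICP) \cite{BK,BBJK}, a transmitter holds messages $x_0,\ldots,x_{K-1}$ from a common finite alphabet. Receiver $R_k$ must recover $x_k$ from a noiseless broadcast and from the messages it already knows. The rate of a code is the length of the broadcast divided by the length of one message. The \emph{broadcast rate} $\beta$ is the infimum of the rates of all codes, linear or not, and the \emph{capacity} is $C=1/\beta$.

The $(K,D,U)$ problem with symmetric neighboring interference (SNI-SUICP) is defined for $U,D\ge0$ with $U+D<K$. Here $R_k$ knows every message other than $x_k$ and those indexed by
\begin{equation}
I_k=\{k-U,\ldots,k-1\}\cup\{k+1,\ldots,k+D\}\pmod K .
\end{equation}
The problem comes from topological interference management \cite{MCJ,TIM}. We write $[i:j]=\{i,\ldots,j\}$ and
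\begin{equation}
a=U+1,\qquad d=D+1,\qquad b=K-d,
\end{equation}
so that $R_k$ knows $x_{k-s}$ exactly for $s\in[a:b]$.

Maleki, Cadambe and Jafar \cite{MCJ} proved the bound
\begin{equation}
\label{old}
\beta\ge d
\end{equation}
and showed that, for $U\le D$, it is tight as $K\to\infty$. Blasiak, Kleinberg and Lubetzky \cite{BKL} showed that $\beta=K/\lfloor K/2\rfloor$ for $U=D=1$. Our starting point is the theorem of Vaddi and Rajan \cite{VR1}: if $a=\gcd(K,d)$, then a scalar linear code attains \eqref{old} over every field. Their later vector linear codes \cite{VR2,VR3} give a bound that can be written as
\begin{equation}
\label{oldupper}
\beta\le \frac Kn\left\lceil\frac{nd}{K}\right\rceil\qquad\text{for every integer } 1\le n\le K/a .
\end{equation}
Further upper bounds appear in \cite{VR4}, where the general problem is listed as open.

\subsection{Contributions}
The hypothesis of \cite{VR1} makes $U+1$ a divisor of both $K$ and $D+1$. We remove the condition on $D$.
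\begin{itemize}
\item We find the capacity for all $(K,D,U)$ such that $U+1$ divides $K$ (Theorem \ref{thm3}). In this family we also determine exactly when it equals $1/(D+1)$.
\item We prove a family of lower bounds on $\beta$ that hold for all $(K,D,U)$ and all codes (Theorem \ref{thm2}). We construct codes that improve \eqref{oldupper} (Theorem \ref{thm1}).
\item Without divisibility, we give a sufficient condition for our bounds to be exact (Theorem \ref{thm4}), and we determine $\beta$ to within a factor $7/6$ (Theorem \ref{thm5}).
\end{itemize}

Several ingredients are borrowed. The set $\Sigma_n$ is due to Kruglyak, Rabanovich and Samoilenko \cite{KRS}. They use the maps $\alpha\mapsto n-\alpha$ and $\alpha\mapsto\alpha/(\alpha-1)$ through functors modeled on those of \cite{BGP}. Our converse realizes these maps on arbitrary matroids, starting from the entropy linear program of \cite{BKL}. Our codes use the degree recursion of the negative curves in \cite{GGK}, a lattice point count of Ebina and Uchisawa (see \cite{KN}), and the construction of periodic difference operators from curves \cite{vMM}.

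Section \ref{sec2} introduces $\Sigma_n$ and the sequences from which the codes are built. Section \ref{sec3} contains the theorems and examples, and Section \ref{sec4} lists what remains open. The longer proofs are in the appendices.

\section{The Sets $\Sigma_n$ and Periodic Sequences}
\label{sec2}

For an integer $n\ge1$, let $\sigma_0=0$ and $\sigma_{j+1}=n/(n-\sigma_j)$ as long as $\sigma_j<n$. Thus $\sigma_1=1$, and $\sigma_2=n/(n-1)$ if $n\ge2$. For $n\ge4$, let $\theta\in(1,2]$ be the smaller root of $\alpha^2=n(\alpha-1)$. The increasing map $\alpha\mapsto n/(n-\alpha)$ fixes $\theta$ and exceeds $\alpha$ on $[0,\theta)$, so $\sigma_j$ increases to $\theta$.

\begin{definition}
Let $\Sigma_1=\{0,1\}$, $\Sigma_2=\{0,1,2\}$, $\Sigma_3=\{0,1,\frac32,2,3\}$ and, for $n\ge4$,
\[
\Sigma_n=\{\sigma_j:j\ge0\}\ \cup\ [\theta,n-\theta]\ \cup\ \{n-\sigma_j:j\ge0\}.
\]
For $0\le\alpha\le n$, let $\lceil\alpha\rceil_n$ be the least element of $\Sigma_n$ that is at least $\alpha$. A \emph{gap} is a connected component of $[0,n]\setminus\Sigma_n$.
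\end{definition}

By \cite{KRS}, $\Sigma_n$ is the set of $\alpha$ for which $\alpha$ times the identity on some Hilbert space is a sum of $n$ orthogonal projections. We do not use this fact. For $\alpha>1$ put $\alpha^*=\alpha/(\alpha-1)$, and note that $\alpha^{**}=\alpha$.

\begin{lemma}
\label{lemma1}
The set $\Sigma_n$ contains $[0:n]$ and is invariant under $\alpha\mapsto n-\alpha$. Every gap $(s,s')$ has the form $(\sigma_j,\sigma_{j+1})$ or $(n-\sigma_{j+1},n-\sigma_j)$, where one can take $j\le1$ if $n\le3$. It satisfies $s'=n/(n-s)$. For $n\ge4$ and $j\ge0$,
\begin{equation}
\label{star}
\sigma_{j+2}^*=n-\sigma_j .
\end{equation}
\end{lemma}
\begin{proof}
The first two assertions follow from the definition. The other two follow from $n/\sigma_{j+1}=n-\sigma_j$ and $\sigma_{j+2}^*=n/\sigma_{j+1}$.
\end{proof}

Throughout, $\F$ is the algebraic closure of an arbitrary finite field. A linear code over $\F$ has finitely many coefficients, so it is defined over a finite subfield.

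\begin{definition}
For integers $1\le a'\le b'<K'$, a \emph{$(K',a',b')$-sequence} is a sequence $(v_k)_{k\in\mathbb Z}$ of vectors over $\F$ such that, for all $k$,
\[
v_{k+K'}=v_k\qquad\text{and}\qquad v_k\in\spn(v_{k+a'},\ldots,v_{k+b'}).
\]
Its \emph{rank} is the dimension of the span of all the $v_k$.
\end{definition}

\begin{lemma}
\label{lemma2}
Let $(v_k)$ be a $(K',a',b')$-sequence of rank $m$.
\begin{itemize}
\item[(i)] For every integer $t\ge1$ there is a $(tK',ta',tb')$-sequence of rank $tm$.
\item[(ii)] If $a/K\le a'/K'$ and $b'/K'\le b/K$, then the $(K,D,U)$ SNI-SUICP has a vector linear code of rate at most $K(1-m/K')$.
\item[(iii)] If $(K',a',b')=(K,a,d)$ and $m=d$, then $v_0,\ldots,v_{K-1}$, written in a basis of their span, are the rows of a $K\times d$ encoding matrix for this problem.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $v_k\otimes e_j$ in position $tk+j$, where $e_0,\ldots,e_{t-1}$ is a basis of $\F^t$.

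(ii) We use a fitting matrix as in \cite{BBJK}. By (i) we may assume $K'=tK$, so that $[a':b']\subseteq[ta:tb]$. Let row $k$ of a $K'\times K'$ matrix $\mathbf A$ record a relation $v_k-\sum_{s=a'}^{b'}c_{k,s}v_{k+s}=0$. Then $\mathbf A$ has rank at most $K'-m$. Let message $x_k$ consist of the symbols $y_{tk},\ldots,y_{tk+t-1}$. The vector $\mathbf{yA}$ can be sent with $K'-m$ symbols. Its $l$th entry is $y_l$ plus a combination of the $y_{l-s}$ with $s\in[ta:tb]$. If $y_l$ is part of $x_k$, these symbols are parts of $x_{k-b},\ldots,x_{k-a}$, which $R_k$ knows.

(iii) The spaces $W_k=\spn(v_k,\ldots,v_{k+D})$ are periodic and satisfy $W_{k-1}\subseteq W_k$. So they are all equal, and $v_k,\ldots,v_{k+D}$ is a basis. For $j\in[1:U]$,
\[
v_{k-j}\in\spn(v_{k-j+a},\ldots,v_{k-j+d})\subseteq\spn(v_{k+1},\ldots,v_{k+D}).
\]
Hence $v_k\notin\spn(v_l:l\in I_k)$, and $R_k$ can recover $x_k$ from $\sum_l x_lv_l$.
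\end{proof}

\begin{lemma}
\label{lemma3}
If $a',b'$ are positive integers with $b'/a'\in\Sigma_n$ and $b'/a'<n$, then there is an $(na',a',b')$-sequence of rank $b'$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\section{Optimal Index Coding for SNI-SUICP}
\label{sec3}

\begin{theorem}
\label{thm1}
For every $(K,D,U)$ SNI-SUICP and every integer $1\le n\le K/a$, there is a vector linear code of rate at most
\[
\frac Kn\left\lceil\frac{nd}K\right\rceil_n .
\]
If $K=na$ and $d/a\in\Sigma_n$, there is a scalar linear code of length $D+1$. These codes exist over a suitable finite field of any prescribed characteristic.
\end{theorem}
\begin{proof}
The number $\alpha=\lceil nd/K\rceil_n$ is positive and rational. If $\alpha=n$, send all messages uncoded. Otherwise write $n-\alpha=b'/a'$, and take the sequence of Lemma \ref{lemma3} with $K'=na'$. We have $a/K\le 1/n=a'/K'$ and $b'/K'=1-\alpha/n\le b/K$. So Lemma \ref{lemma2}(ii) gives the rate $K\alpha/n$. For the scalar code, apply Lemma \ref{lemma3} with $(a',b')=(a,d)$ and then Lemma \ref{lemma2}(iii).
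\end{proof}

\begin{theorem}
\label{thm2}
For every $(K,D,U)$ SNI-SUICP and every integer $n\ge1$,
\[
\beta\ \ge\ \min\left\{a,\frac Kn\right\}\left\lceil\frac{nd}K\right\rceil_n .
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The next theorem is our main result.

\begin{theorem}
\label{thm3}
Let $K=n(U+1)$ for an integer $n$, and let $0\le D<K-U$. The capacity of the $(K,D,U)$ SNI-SUICP is $1/\beta$, where
\[
\beta=(U+1)\left\lceil\frac{D+1}{U+1}\right\rceil_n .
\]
A vector linear code attains it. The capacity is $1/(D+1)$ if and only if $(D+1)/(U+1)\in\Sigma_n$. In that case a scalar linear code over a suitable finite field attains it.
\end{theorem}
\begin{proof}
For $K=na$, the bounds of Theorems \ref{thm1} and \ref{thm2} are both equal to $a\lceil d/a\rceil_n$.
\end{proof}

\begin{remark}
Since $[0:n]\subseteq\Sigma_n$, Theorem \ref{thm1} implies \eqref{oldupper}. If $U+1=\gcd(K,D+1)$, then $d/a$ is an integer, and Theorem \ref{thm3} gives the capacity found in \cite{VR1}. The scalar codes of \cite{VR1} work over every field, whereas ours may need a field extension. Viewing the extension as a vector space gives vector linear codes of the same rate over every finite field.
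\end{remark}

The last two theorems need no divisibility. They omit two elementary cases. If $U+D=K-1$, there is no side-information and $\beta=K$. If $U+D=K-2$, the side-information graph consists of $\gcd(K,a)$ disjoint cycles and $\beta=K-\gcd(K,a)$.

\begin{theorem}
\label{thm4}
Let $U+D\le K-3$ and $N=K(K-U-D-2)$. Let $B=d$, or let $B=a\lceil nd/K\rceil_n$ for an integer $1\le n\le K/a$ with $nd/K\notin\Sigma_n$. Then $B<K$ and
\[
B\le\beta\le\max\left\{B,\ K-\frac{N}{K-B}\right\}.
\]
In particular, $\beta=B$ if $(K-B)^2\le N$. For $B=d$ this condition reads $K(D-U)\ge(D+1)^2$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Reversing the circle exchanges $U$ and $D$, so the assumption $U\le D$ below loses nothing.

\begin{theorem}
\label{thm5}
Let $U\le D$, $U+D\le K-3$ and $l=\lfloor K/d\rfloor$.
\begin{itemize}
\item[(i)] If $l\ge2$, let $B=\max\{d,\ \min(K,(l+1)a)/l\}$. Then $B\le\beta\le\bigl(1+\frac1{l(l+1)}\bigr)B$. If also $(l+1)a\ge K$, then $\beta=K/l$.
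\item[(ii)] If $l=1$, start with $u/v=0/1$ and $u'/v'=1/2$. While $(u+u')/(v+v')$ lies outside $[a/K,b/K]$, let it replace the fraction on the same side of this interval. For the final pair, let $B=K-\min\{vb-uK,\ u'K-v'a\}$. Then $B\le\beta\le\frac76B$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{example}
Let $(K,D,U)=(8,2,1)$. Here $\gcd(K,D+1)=1$, so \cite{VR1} does not apply. Since $3/2\in\Sigma_4$, the capacity is $1/3$. Over $\F_3$, the construction of Appendix A with $p=(t-1)^2$ and $q=-t$ gives the encoding matrix $\mathbf L$ with
\[
\mathbf L^{\mathsf T}=\begin{bmatrix}
1&0&0&2&1&2&2&0\\
0&1&0&0&2&1&2&2\\
0&0&1&2&1&1&0&2
\end{bmatrix}.
\]
The rows of $\mathbf L$ satisfy $v_k+v_{k+2}+v_{k+3}=0$.
\end{example}

\begin{example}
Let $K=28$ and $U=6$. Then $n=4$ and $\sigma_j=2j/(j+1)$. Table \ref{table1} gives the broadcast rate for every $D$. For $D=10$, the bounds of \cite{MCJ,VR4} give $11\le\beta\le14$, and the true value is $56/5$.
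\begin{table}[h]
\centering
\caption{Broadcast rate for $K=28$ and $U=6$.}
\label{table1}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|c|}
\hline
$D$ & 0--6 & 7, 8 & 9 & 10 & 11--15 & 16 & 17 & 18--20 & 21\\
\hline
$\beta$ & 7 & $28/3$ & $21/2$ & $56/5$ & $D+1$ & $35/2$ & $56/3$ & 21 & 28\\
\hline
\end{tabular}
\end{table}
\end{example}

\begin{example}
For $(K,D,U)=(29,10,6)$, take $n=4$ in Theorem \ref{thm4}. Then $B=56/5$ and $(K-B)^2=316.84<319=N$, so $\beta=56/5$. For $K=71$ and $D=10$, the rate tabulated in \cite{VR2} is $71/6$ for all $U\in[3:10]$. Theorems \ref{thm4} and \ref{thm5} give $\beta=11$ for $U\le8$, $\beta=35/3$ for $U=9$, and $\beta=71/6$ for $U=10$.
\end{example}

\section{Discussion}
\label{sec4}
We have determined the capacity of the SNI-SUICP whenever $U+1$ divides $K$. In this family linear codes are optimal, and Shannon-type inequalities suffice for the converse. Two questions remain.
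\begin{itemize}
\item When $U+1$ does not divide $K$, our bounds do not always meet. We do not know the capacity in general, nor whether linear codes always achieve it.
\item We have not determined over which fields a scalar code of length $D+1$ exists.
\end{itemize}

\section*{Appendix A}
In this appendix $K,a,b$ are positive integers unrelated to $D$ and $U$. If $a<b<K$, then $\Delta(K,a,b)$ is the triangle with vertices $(0,0)$, $(K,a)$ and $(K,b)$. The Newton polygon of $f\in\F[X,Y]$ is the convex hull of the exponents of its monomials. Newton polygons add when polynomials are multiplied, and the Minkowski summands of a triangle are homothetic to it. So if $f$ has Newton polygon $\Delta(K,a,b)$, each nonconstant factor of $f$ has Newton polygon $\Delta(\tau K,\tau a,\tau b)$, where $0<\tau\le1$ and $\tau K,\tau a,\tau b$ are integers.

\begin{lemma}
\label{pairs}
Let $\alpha$ be the right endpoint of a gap of $\Sigma_n$. There are nonzero $p,q\in\F[t]$ of coprime degrees such that
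\[
\deg p\ge1,\qquad \deg(pq)=\alpha\deg p,\qquad 1-pq\ \text{ divides }\ 1-p^n .
\]
\end{lemma}
\begin{proof}
The pairs $(t,1)$, $(t,t^{n-1})$ and, for $n\ge2$, $(t^{n-1},t)$ work for $\sigma_1$, $n$ and $\sigma_2$ respectively. Suppose that $(p,q)$ works for $\alpha$.

If $\alpha>1$, then $(q,p)$ works for $\alpha^*$, because $q^n\equiv (pq)^n\equiv1$ modulo $1-pq$.

If $\alpha\le n-1$, the polynomial $(1-p^n)/(1-pq)$ has degree $(n-\alpha)\deg p\ge\deg p$ and is congruent to $1$ modulo $p$. Write it as $1-pq'$. Then $\deg q'=(n-2)\deg p-\deg q$, and $(p,q')$ works for $n-\alpha$.

Thus we can pass from $\sigma_j$ to $n-\sigma_j$ and, for $n\ge4$, on to $\sigma_{j+2}$ by \eqref{star}. This reaches all the right endpoints.
\end{proof}

The next lemma adapts the construction of van Moerbeke and Mumford \cite{vMM}.

\begin{lemma}
\label{curve}
Let $f\in\F[X,Y]$ be irreducible, with Newton polygon $\Delta(K,a,b)$ and multiplicity $m$ at $(1,1)$. Then there is a $(K,a,b)$-sequence of rank $m$.
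\end{lemma}
\begin{proof}
Let $g$ be the genus of the smooth projective model of the curve $f=0$. On this curve put $z=1/X$ and $y=Y$. The function $y$ has degree $K$. Let $Z_0$ and $Z_\infty$ be its divisors of zeros and poles.

The equation $z^Kf(1/z,y)=0$ has constant leading coefficient in $z$. So $z$ is regular outside $Z_\infty$. Consider a zero of $y$, with valuation $\nu$. If $\nu(z)<a\nu(y)/K$, then $z^K$ is the unique term of least valuation in this equation. If $\nu(z)>a\nu(y)/K$, then $y^a$ is. Both are impossible, so $\nu(z)=a\nu(y)/K$. In the same way $\nu(z)=b\nu(y)/K$ at every pole of $y$.

In particular $(a/K)Z_0$ has integer coefficients. So $Z_0$ is a multiple of an effective divisor of degree $\gcd(a,K)$. List the points of that divisor, with multiplicity, periodically along $\mathbb Z$, and take partial sums. We get divisors $P_k$, $k\in\mathbb Z$, supported on $Z_0$, such that $P_{k+1}-P_k$ is a point and
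\[
P_{k+a}-P_k=(a/K)Z_0,\qquad P_{k+K}-P_k=Z_0 .
\]
Define $Q_k$ in the same way from $Z_\infty$ and $b$. For a divisor $G$ of degree $g-1$, let $V(k,l)$ be the Riemann--Roch space of $G-P_k+Q_l$. Then
\begin{equation}
\label{shift}
yV(k,l)=V(k+K,l+K),\qquad zV(k,l)\subseteq V(k+a,l+b).
\end{equation}

The effective classes form a proper closed subset of the irreducible variety $\mathrm{Pic}^{g-1}$. By avoiding $K$ translates of this subset, we choose $G$ so that $V(k,k)=0$ for all $k$. For $l\ge k$, Riemann--Roch gives $\dim V(k,l)\ge l-k$. Equality holds because adding a point raises the dimension by at most one. Let $\psi_k$ span $V(k,k+1)$, scaled so that $\psi_{k+K}=y\psi_k$. Since $Z_0$ and $Z_\infty$ are disjoint, $V(k,l)\cap V(l,l+1)=V(l,l)=0$. By induction $\psi_k,\ldots,\psi_{l-1}$ is a basis of $V(k,l)$. Now \eqref{shift} gives
\[
z\psi_k\in\spn(\psi_{k+a},\ldots,\psi_{k+b}).
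\]

Let $\mathcal O$ be the Dedekind ring of functions regular outside $Z_0+Z_\infty$, and let $J=(y-1,z-1)\subseteq\mathcal O$. The span $\Lambda$ of all the $\psi_k$ is the union of the $V(k,l)$, which is a nonzero fractional ideal of $\mathcal O$. Hence
\[
\dim\Lambda/J\Lambda=\dim\mathcal O/J=\sum_\nu\min\{\nu(y-1),\nu(z-1)\},
\]
where the sum is over the branches at $(1,1)$. This sum of branch multiplicities equals $m$. Both $y$ and $z$ act as the identity on $\Lambda/J\Lambda$. So the classes of the $\psi_k$ form the required sequence.
\end{proof}

\subsection*{Proof of Lemma \ref{lemma3}}
We drop the primes and put $K=na$ and $\alpha=b/a$. By Lemma \ref{lemma2}(i) we may assume $\gcd(a,b)=1$.

\textbf{Case (i):} $\alpha$ is the right endpoint of a gap.

Take $p,q$ from Lemma \ref{pairs}, so that $\deg p=a$ and $\deg q=b-a$. Factor $p=\ell_0\cdots\ell_{a-1}$ into polynomials of degree one, and put $\ell_{k+a}=\ell_k$. For $k\ge0$ let $v_k$ be the class of $\ell_0\cdots\ell_{k-1}$ in $\F[t]/(1-pq)$. Then $v_0,\ldots,v_{b-1}$ is a basis of this space. Also $v_{k+K}=p^nv_k=v_k$, so the sequence extends periodically to $\mathbb Z$. The polynomial $q$ is a linear combination of the products $\ell_{k+a}\cdots\ell_{k+a+j-1}$ with $j\in[0:b-a]$. Hence
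\[
v_k=pq\,v_k=q\,v_{k+a}\in\spn(v_{k+a},\ldots,v_{k+b}).
\]

\textbf{Case (ii):} $n\ge4$ and $\alpha\in[\theta,n-\theta]$, that is, $\alpha^2\le n(\alpha-1)$.

We count lattice points row by row, as in the condition EU of \cite{KN}. Row $j$ of $\Delta=\Delta(K,a,b)$ consists of the points $(i,j)$ with $jn/\alpha\le i\le\min(jn,K)$. Its right end is a lattice point. So, for $s\in[0:b-1]$, it contains at least $s+1$ lattice points whenever
\[
\frac{s\alpha}{n(\alpha-1)}\le j\le b-\frac{s\alpha}n .
\]
This interval has length $b-s\alpha^2/(n(\alpha-1))\ge b-s$. It therefore contains $b-s$ consecutive positive integers $j$. For each of them, some polynomial $X^iY^j(X-1)^s$ is supported in $\Delta$.

Let $\mathfrak m=(X-1,Y-1)$. The powers $(X-1)^s$ filter $\F[X,Y]/\mathfrak m^b$ with quotients $\F[Y]/(Y-1)^{b-s}$. Any $b-s$ consecutive powers of $Y$ span the $s$th quotient. So the polynomials just chosen span $\F[X,Y]/\mathfrak m^b$. Subtracting a suitable combination of them from $1$ gives $f\in\mathfrak m^b$, supported in $\Delta$, with $f(X,0)=1$.

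Row $a$ has length $an(\alpha-1)/\alpha\ge b$. After adding $X^{K-b}Y^a(X-1)^b$ if necessary, $f$ contains the monomial $X^KY^a$. The polynomial $f(1,Y)$ is nonzero, has degree at most $b$, and is divisible by $(Y-1)^b$. So $f$ has multiplicity exactly $b$ at $(1,1)$, and it contains $X^KY^b$, the only monomial in row $b$. Thus the Newton polygon of $f$ is $\Delta$. As $\gcd(a,b)=1$, $f$ is irreducible, and Lemma \ref{curve} applies. \hfill$\square$

\section*{Appendix B}
Fix $n\ge1$. We use basic matroid theory \cite{Oxley} and write $\cl$ for closure. No matroid is assumed to be representable.

\begin{definition}
A \emph{block matroid} $M$ is a finite matroid whose ground set is partitioned into possibly empty blocks $\B_i$, $i\in\mathbb Z/n\mathbb Z$, with an \emph{offset} $h(e)\in[0,1]$ for every element $e$. Its rank is denoted by $r$, and the mean size of its $n$ blocks by $m$. For $f\in\B_{i+j}$ with $j\in[0:n-1]$, the position of $f$ seen from block $i$ is
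\[
\pi_i(f)=j+h(f).
\]
For $0\le\alpha\le n$, we say that $M$ is
\begin{itemize}
\item \emph{$\alpha$-free} if $e\notin\cl\{f\ne e:\pi_i(f)\le h(e)+\alpha\}$ for all $i$ and all $e\in\B_i$;
\item \emph{$\alpha$-spanned} if $e\in\cl\{f:\pi_{i+1}(f)<h(e)+\alpha-1\}$ for all $i$ and all $e\in\B_i$.
\end{itemize}
\end{definition}

In an $\alpha$-free block matroid every block is independent. Indeed, in a circuit inside a block, an element of largest offset would violate the definition. By finiteness, freeness survives a small increase of $\alpha$, and being spanned survives a small decrease.

We need two operations. The first is duality. Let $M^\perp$ be the dual matroid, with blocks $\B^\perp_{-i}=\B_i$ and offsets $1-h$. It has rank $nm-r$, and $M^{\perp\perp}=M$.

\begin{lemma}
\label{dual}
$M$ is $\alpha$-free if and only if $M^\perp$ is $(n-\alpha)$-spanned.
\end{lemma}
\begin{proof}
Let $e\in\B_i$. Positions in $M^\perp$ satisfy $\pi^\perp_{-i+1}=n-\pi_i$. So the set required to span $e$ in $M^\perp$ is $W=\{f:\pi_i(f)>h(e)+\alpha\}$. The set $V$ required not to span $e$ in $M$ is the complement of $W\cup\{e\}$, and $e\notin W$. For any such partition, $e$ lies in the closure of $W$ in the dual if and only if $e\notin\cl V$.
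\end{proof}

The second operation is a \emph{reflection}, which depends on a number $w>0$. For each $i$, scan the ground set, beginning with $\B_{i-1}$ and continuing with the other elements in nondecreasing order of $\pi_i$. Keep an element if it is not in the closure of the earlier ones. The kept elements form a basis. (Such cyclically shifted greedy bases also appear in Grassmann necklaces \cite{Post}.) Let $H_i$ be the set of kept elements outside $\B_{i-1}$, and put
\[
h_i(g)=\min\{\pi_i(g)/w,\ 1\}\qquad(g\in H_i).
\]
The reflection $M'$ has as its block $\B'_{-i}$ a separate copy of $H_i$, with offsets $h_i$. The rank of a set of copies is the rank of their originals in $M$. Thus the rank $r'$ and mean block size $m'$ of $M'$ satisfy
\begin{equation}
\label{size}
r'\le r,\qquad m'\ge r-m,
\end{equation}
and $m'=r-m$ if the blocks of $M$ are independent. The originals of the elements of $M'$ with $\pi'_{-i}\le t$ form the set
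\[
G_i(t)=\bigcup_{j\ge0}\{g\in H_{i-j}: j+h_{i-j}(g)\le t\},
\]
since the terms with $j\ge n$ add nothing. Note that $G_{i-1}(t)\subseteq G_i(t+1)$.

\begin{lemma}
\label{ref1}
Let $M$ be $\alpha$-free with $1\le\alpha<n$. For a suitable $w$ we have $r'=r$ and $m'=r-m$. If $\alpha\ge n/(n-1)$, then $M'$ is moreover $\alpha^*$-spanned.
\end{lemma}
\begin{proof}
Choose $w\in(\alpha-1,n-1)$ so that $M$ is $(1+w)$-free. We claim that every element $f$, with $t=\pi_i(f)$, satisfies
\begin{equation}
\label{key}
f\in\cl\bigl(\{g\in H_i:\pi_i(g)\le t\}\cup\{e\in\B_{i-1}:h(e)<t-w\}\bigr).
\end{equation}
If $f\in H_i$, it lies in the first set. If $f\in\B_{i-1}$, it lies in the second, since $t=n-1+h(f)$. Otherwise $f$ forms a circuit with some elements kept before it. All members of this circuit have $\pi_{i-1}\le1+t$. A member $e\in\B_{i-1}$ is in the closure of the other members, so freeness forces $1+t>h(e)+1+w$. This proves \eqref{key}.

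Next we show that $f\in\cl G_i(\pi_i(f)/w)$ for all $i$ and $f$, by induction on $\lfloor\pi_i(f)/w\rfloor$. The first set in \eqref{key} lies in $G_i(\min(t,w)/w)$. An element $e$ of the second set has $\pi_{i-1}(e)=h(e)<t-w$. By induction,
\[
e\in\cl G_{i-1}(h(e)/w)\subseteq\cl G_i\bigl((w+h(e))/w\bigr).
\]
Since $w+h(e)\le\min(t,1+w)$, we obtain
\begin{equation}
\label{key2}
f\in\cl G_i\bigl(\min(t,1+w)/w\bigr).
\end{equation}
This completes the induction and shows that $r'=r$. The blocks of $M$ are independent, so $m'=r-m$.

Finally let $\alpha\ge n/(n-1)$ and $g\in H_{i+1}$. As $g\notin\B_i$, we have $\pi_i(g)=1+\pi_{i+1}(g)$. So \eqref{key2} gives $g\in\cl G_i(h_{i+1}(g)+1/w)$. Since $1/w<\alpha^*-1$, the block matroid $M'$ is $\alpha^*$-spanned.
\end{proof}

\begin{lemma}
\label{ref2}
Let $n\ge2$, and let $M$ be $\alpha$-spanned with $n/(n-1)\le\alpha\le n$. For a suitable $w$, $M'$ is $\alpha^*$-free. If $\alpha=n/(n-1)$, then $M'$ is empty.
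\end{lemma}
\begin{proof}
Choose $w\in(0,\alpha-1)$ so that $M$ is $(1+w)$-spanned. Let $S_i(t)=\{f:\pi_i(f)\le t\}$. Every $e\in\B_{i-1}$ lies in $\cl S_i(h(e)+w)$, and all other elements have $\pi_i=\pi_{i-1}-1$. Hence
\begin{equation}
\label{incl}
S_{i-1}(t)\subseteq\cl S_i(t+w),\qquad S_{i-1}(1+w)\subseteq\cl S_i(1+w).
\end{equation}
Going around the cycle with the second inclusion shows that all the sets $S_i(1+w)$ have the same closure. As $\B_i\subseteq S_i(1+w)$, each of them spans $M$. Now $S_{i-1}(1+w)$ is an initial segment of the scan that defines $H_i$, so it contains $H_i$. Thus every $g\in H_i$ has $\pi_i(g)\le w$, and so $\pi_i(g)=wh_i(g)$. Repeated use of the first inclusion in \eqref{incl} then gives
\[
G_i(t)\subseteq\cl S_i(wt).
\]

Let $g\in H_{i+1}$ and $t=h_{i+1}(g)+\alpha^*-1$. Then
\[
wt=\pi_{i+1}(g)+\frac{w}{\alpha-1}<\pi_{i+1}(g)+1=\pi_i(g).
\]
So all of $S_i(wt)$ precedes $g$ in the scan that defines $H_{i+1}$, and is spanned by the elements kept before $g$. The kept elements are independent, so
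\begin{equation}
\label{key3}
g\notin\cl\bigl((H_{i+1}\setminus\{g\})\cup G_i(t)\bigr).
\end{equation}
The set in \eqref{key3} contains the originals of all elements of $M'$, other than the copy of $g$ in $\B'_{-i-1}$, that have $\pi'_{-i-1}\le h_{i+1}(g)+\alpha^*$. So $M'$ is $\alpha^*$-free. If $\alpha=n/(n-1)$, then $\alpha^*=n$, and the term $j=n-1$ of $G_i(t)$ contains $g$. This contradicts \eqref{key3}, so no such $g$ exists.
\end{proof}

\begin{lemma}
\label{gap}
If $(s,s')$ is a gap of $\Sigma_n$, then every $s$-free block matroid has $r\ge s'm$.
\end{lemma}
\begin{proof}
Consider the following statements about all block matroids.
\begin{align*}
(\mathrm A_j):&\quad \sigma_j\text{-free}\ \Longrightarrow\ r\ge\sigma_{j+1}m,\\
(\mathrm B_j):&\quad \sigma_{j+1}\text{-spanned}\ \Longrightarrow\ r\le\sigma_jm .
\end{align*}
Statement $(\mathrm A_j)$ is the lemma for the gap $(\sigma_j,\sigma_{j+1})$. By Lemma \ref{dual}, $(\mathrm B_j)$ gives the lemma for the gap $(n-\sigma_{j+1},n-\sigma_j)$. We prove both by induction on $j$. By Lemma \ref{lemma1}, the following cases suffice.

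\textbf{Case (i):} $j=0$. Statement $(\mathrm A_0)$ holds because the blocks are independent. In a $1$-spanned block matroid, every element is spanned by elements of smaller offset. So all elements are loops, which proves $(\mathrm B_0)$.

\textbf{Case (ii):} $j=1$ and $n\ge2$. If $M$ is $1$-free, Lemma \ref{ref1} gives $r=r'\le nm'=n(r-m)$. This is $(\mathrm A_1)$. If $M$ is $\sigma_2$-spanned, Lemma \ref{ref2} and \eqref{size} give $0=m'\ge r-m$. This is $(\mathrm B_1)$.

\textbf{Case (iii):} $j\ge2$ and $n\ge4$. Let $M$ be $\sigma_j$-free. By Lemma \ref{ref1} and \eqref{star}, $M'$ is $(n-\sigma_{j-2})$-spanned. Its dual is $\sigma_{j-2}$-free, so $(\mathrm A_{j-2})$ gives $nm'-r'\ge\sigma_{j-1}m'$. Therefore
\[
r=r'\le(n-\sigma_{j-1})m'=\sigma_{j+1}^*(r-m),
\]
which rearranges to $r\ge\sigma_{j+1}m$.

Now let $M$ be $\sigma_{j+1}$-spanned. By Lemma \ref{ref2} and \eqref{star}, $M'$ is $(n-\sigma_{j-1})$-free. Its dual is $\sigma_{j-1}$-spanned, so $(\mathrm B_{j-2})$ gives $nm'-r'\le\sigma_{j-2}m'$. By \eqref{size},
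\[
r\ge r'\ge(n-\sigma_{j-2})m'\ge\sigma_j^*(r-m),
\]
which rearranges to $r\le\sigma_jm$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm2}}
If $nd/K\in\Sigma_n$, the theorem follows from \eqref{old}. Otherwise let $(s,s')$ be the gap containing $nd/K$, and put $c=\min(a,K/n)$. We must show that $\beta\ge cs'$.

Take any code, with independent uniform messages and broadcast $W$. Measure entropy in units of one message. For $S\subseteq[0:K-1]$ put $\rho(S)=H(W\mid x_l,\ l\notin S)$. This function is nondecreasing, and $\rho(\emptyset)=0$. It is submodular because $\rho(S)=H(W,(x_l)_{l\notin S})-(K-|S|)$. Since $W$ is a function of the messages and $R_k$ decodes $x_k$,
\begin{equation}
\label{lp}
\rho(\{k\})=1,\qquad\rho(I_k\cup\{k\})=\rho(I_k)+1 .
\end{equation}
Also, $\rho([0:K-1])$ is at most the rate of the code.

The nondecreasing submodular functions with $\rho(\emptyset)=0$ that satisfy \eqref{lp} form a rational polytope. So the minimum of $\rho([0:K-1])$ over it is at most $\beta$ and is attained at a rational point $\rho$. Choose an integer $t\ge1$ such that $t\rho$ is integer valued. By Helgason's theorem on integer polymatroids \cite{Hel}, \cite[Sec.~11.1]{Oxley}, there is a matroid on a disjoint union of sets $E_k$, with $|E_k|=t\rho(\{k\})=t$, in which $\bigcup_{k\in S}E_k$ has rank $t\rho(S)$ for every $S$. Its rank is at most $t\beta$. By \eqref{lp},
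\begin{equation}
\label{coloop}
e\notin\cl\Bigl(\,\bigcup_{k-a<l<k+d}E_l\setminus\{e\}\Bigr)\qquad\text{for all }e\in E_k .
\end{equation}

For $\xi\in[0,1)$ let $J_i=[\xi+iK/n,\ \xi+iK/n+c)$, $i\in[0:n-1]$. These intervals are disjoint modulo $K$. On average over $\xi$ they contain $nc$ integers in total. Fix $\xi$ for which they contain at least $nc$. Restrict the matroid to the blocks $\B_i=\bigcup_{k\in J_i}E_k$, and give the elements of $E_k\subseteq\B_i$ the offset $(k-\xi)n/K-i$. This block matroid has $r\le t\beta$ and $m\ge tc$.

Let $e\in E_k$ with $k\in J_i$, and let $\pi_i(f)\le h(e)+s$. Then $f\in E_l$ for the integer $l=\xi+(i+\pi_i(f))K/n$, and
\[
k-a\le k-c<l\le k+sK/n<k+d .
\]
By \eqref{coloop}, the block matroid is $s$-free. Lemma \ref{gap} gives $t\beta\ge s'tc$. \hfill$\square$

\section*{Appendix C}
In this appendix $U+D\le K-3$. So $a<b<K$ and $N=K(b-a)$. The next lemma combines Lemma \ref{curve} with a standard estimate for Seshadri constants \cite[Ch.~5]{Laz}.

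\begin{lemma}
\label{sesh}
Let $X(t),Y(t)$ be nonzero rational functions over $\F$, not both constant. Let $\delta$ be the degree of the map $(1:X^KY^a:X^KY^b)$ from $\mathbb P^1$ to $\mathbb P^2$, that is, the degree of the pullback of a line. Suppose that $X-1$ and $Y-1$ have $\mu\ge1$ common zeros on $\mathbb P^1$, each counted with the smaller of its two multiplicities. Then, with $T=\delta/\mu$,
\[
\beta\le K-\min\{T,N/T\}.
\]
\end{lemma}
\begin{proof}
Let $S$ be the projective toric surface of $\Delta=\Delta(K,a,b)$, with its ample divisor $L$. We use the following facts \cite{Ful}. The surface is $\mathbb Q$-factorial of Picard number one, and $L^2=2\,\mathrm{area}(\Delta)=N$. The sections of $\tau L$ are the polynomials supported in $\tau\Delta$. A section is nonzero at a torus-fixed point exactly when it contains the corresponding vertex monomial. The three vertex monomials have no common zero.

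Blow up the smooth point $o=(1,1)$, with exceptional curve $E$. Let $\Gamma\subset S$ be the image of $\mathbb P^1$ under $(X,Y)$. The pullbacks of $L$ and $E$ to $\mathbb P^1$ have degrees $\delta$ and $\mu$. So $L\cdot\Gamma=T\mult_o\Gamma$ by the projection formula. Any other irreducible curve $\Gamma'$ satisfies
\[
(L\cdot\Gamma)(L\cdot\Gamma')/N=\Gamma\cdot\Gamma'\ge\mult_o\Gamma\,\mult_o\Gamma',
\]
and hence $L\cdot\Gamma'\ge(N/T)\mult_o\Gamma'$.

Let $\epsilon$ be rational with $0<\epsilon<\min\{T,N/T\}$. Then $L-\epsilon E$ has positive degree on every curve of the blow-up, and its square is $N-\epsilon^2>0$. By the Nakai--Moishezon criterion it is ample. So some multiple $\tau(L-\epsilon E)$ has a section that is nonzero at all three torus-fixed points. This is a polynomial with Newton polygon $\tau\Delta$ and multiplicity at least $\tau\epsilon$ at $o$. Its irreducible factors have Newton polygons $\tau_i\Delta$ with $\sum\tau_i=\tau$. One of them has multiplicity at least $\tau_i\epsilon$. Lemmas \ref{curve} and \ref{lemma2}(ii), applied to this factor, give $\beta\le K-\epsilon$. Now let $\epsilon$ increase to $\min\{T,N/T\}$.
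\end{proof}

\subsection*{Proof of Theorem \ref{thm4}}
The lower bound is \eqref{old} or Theorem \ref{thm2}. For the rest it suffices to realize $T=K-B$ in Lemma \ref{sesh}. If $B=d$, take $X=1$ and $Y=t$, so that $\delta=b$ and $\mu=1$.

Otherwise $nd/K$ lies in a gap $(s,s')$, and $B=as'$. Take $p,q$ from Lemma \ref{pairs} for $\alpha=n-s$, and put $X=1/(pq)$ and $Y=p^n$. Then $\mu=\deg(1-pq)=\alpha\deg p$. The map to $\mathbb P^2$ is
\[
(p^{K-na}q^K:1:p^{n(b-a)}).
\]
Its entries are polynomials because $na\le K$. Since $s<nd/K$, we have $nb<K\alpha$, and so $\delta=(K\alpha-na)\deg p$. Hence $T=K-an/(n-s)=K-as'$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm5}}
\textbf{Case (i):} $l\ge2$.

Theorem \ref{thm1} with $n=l$ gives $\beta\le K/l$. If $d$ divides $K$, then $B=d=K/l$ and we are done. Otherwise $(l+1)d/K$ lies in the gap $(1,(l+1)/l)$ of $\Sigma_{l+1}$. So $\beta\ge B$ by Theorem \ref{thm2} and \eqref{old}. If $(l+1)a\ge K$, then $B=K/l=\beta$.

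If $(l+1)a<K$, then Theorem \ref{thm4} applies to $B$, and we have $d\le B$ and $a\le lB/(l+1)$. Suppose that $\gamma=\beta/B>1$. Then
\[
\beta\le K-\frac N{K-B}=\frac{K(a+d-B)}{K-B}\le\frac{KlB}{(l+1)(K-B)} .
\]
So $\gamma(K-B)/K\le l/(l+1)$. Also $\gamma B/K\le1/l$. Adding the two gives $\gamma\le1+1/(l(l+1))$.

\textbf{Case (ii):} $l=1$.

Here $b<K/2$. Throughout the procedure $u/v<a/K<b/K<u'/v'$ and $u'v-uv'=1$. It stops, because $vv'$ increases while $1/(vv')>(b-a)/K$. For the final pair put
\[
w=v+v',\qquad T_1=vb-uK<K/v',\qquad T_2=u'K-v'a<K/v .
\]

Give message $k$ the label $vk\bmod K$. Passing from $k$ to $k-s$ with $s\in[a:b]$ subtracts $vs-uK\in[1:T_1]$ from the label, modulo $K$. So the messages with labels at least $T_1$ induce an acyclic subgraph of the side-information graph. There are $K-T_1$ of them, since $\gcd(v,K)$ divides $T_1$. The size of an acyclic induced subgraph is a lower bound on $\beta$ \cite{BBJK}, so $\beta\ge K-T_1$. The labels $-v'k\bmod K$ give $\beta\ge K-T_2$ in the same way. Thus $\beta\ge B$.

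A constant nonzero sequence is a $(w,u+u',u+u')$-sequence of rank one. So $\beta\le K(1-1/w)$ by Lemma \ref{lemma2}(ii). In Lemma \ref{sesh}, the choices $(X,Y)=(t^{-u},t^v)$ and $(t^{u'},t^{-v'})$ have $\mu=1$ and give $T=T_1$ and $T=T_2$. Put $\eta=\min(T_1,T_2)/K$ and $\lambda=1-\beta/K$. From $v'T_1+vT_2=vv'(b-a)+K$ we get $b-a\ge K(w\eta-1)/(vv')$. Altogether,
\[
\lambda\ge\frac1w\qquad\text{and}\qquad\lambda\ge\min\Bigl\{\eta,\ \frac{w-1/\eta}{vv'}\Bigr\}.
\]
The desired bound $\beta\le\frac76B$ is equivalent to $6\lambda\ge7\eta-1$.

Suppose that $w=3$, so that $vv'=2$. If $\eta\le3/7$, then $6\lambda\ge2\ge7\eta-1$. If $\eta>3/7$, then $6\lambda\ge\min\{6\eta,9-3/\eta\}\ge7\eta-1$, because $\eta<1$ and $(7\eta-3)(1-\eta)\ge0$.

Suppose that $w\ge4$. Then $\max(v,v')\ge\max(3,w/2)$, so $\eta<1/3$ and $w\eta<2$. If $w\eta\le4/3$, then $\lambda\ge1/w\ge3\eta/4$. If $4/3<w\eta<2$, then $vv'\le w^2/4$ gives
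\[
\frac{w-1/\eta}{vv'}\ge\frac{4\eta(w\eta-1)}{(w\eta)^2}\ge\frac{3\eta}4 .
\]
In both cases $6\lambda\ge9\eta/2\ge7\eta-1$. \hfill$\square$

\end{document}
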